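\documentclass[10pt,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\tO}{\tilde{O}}
\newcommand{\procbox}[1]{\par\bigskip\noindent
  \fbox{\parbox{0.97\textwidth}{#1}}\par\bigskip}

\begin{document}
\title{Fast approximate $\ell$-center clustering\\ in every symmetric norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
Random projections reduce the time for approximate $\ell$-center
clustering of $n$ points in a $d$-dimensional Euclidean or Hamming space
from $O(nd\ell)$ to $\tO(n(d+\ell))$. We ask whether such a speed-up is
possible for norms that admit no such projections. We show that for every
symmetric norm, including $\ell_\infty$, and every fixed
$\delta\in(0,\frac12]$, the $\ell$-center clustering and minimum-diameter
$\ell$-clustering problems can be approximated within the constant factor
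$O(\frac1\delta\log\frac1\delta)$ in time
$\tO(n(d+\ell)\min\{d,\ell\}^{\delta})$. The main step is an algorithm
that estimates any $m$ given distances among $n$ points within such a
factor in time $\tO(n^\delta(nd+m))$. For all $\ell_\infty$ distances among
$n$ points in dimension $n$, this is $\tO(n^{2+\delta})$, which is below
the best known bound for matrix multiplication. For symmetric norms without
large block copies of $\ell_\infty$, we improve the clustering guarantee to
$2+\epsilon$ and the time to $\tO(n(d+\ell))$.
\keywords{symmetric norm, $\ell_\infty$ distance, clustering,
approximation algorithm, time complexity}
\end{abstract}

\section{Introduction}

Two basic ways to cluster a set $P$ of $n$ points in a $d$-dimensional
normed space are to minimize the largest radius and to minimize the largest
diameter of a cluster. In the \emph{$\ell$-center clustering problem}, one
places $\ell$ centers anywhere in the space so as to minimize the largest
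distance from a point of $P$ to its closest center. In the
\emph{minimum-diameter $\ell$-clustering problem}, one splits $P$ into
$\ell$ parts so as to minimize the largest distance within a part. Gonzalez
approximated both problems within $2$ in $O(nd\ell)$ time, and any smaller
constant is NP-hard to achieve in general metrics \cite{Gon85,HS86}.

Kowaluk, Lingas and Persson \cite{KLP25} used random projections to obtain
the guarantee $2+\epsilon$ in time $O(n\log n\,(d+\ell)/\epsilon^2)$ in
Euclidean and Hamming spaces. Their algorithms are \emph{conservative},
meaning that the centers are input points. We call a time bound of this form
\emph{additive}: up to logarithmic factors, it pays once for reading the
input and a constant for each distance used. Faster Euclidean algorithms
with larger guarantees are given in \cite{FJLNP25}.

Does the additive bound depend on the existence of random projections? The
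natural test case is $\ell_\infty$. Two parties need $\Omega(d/\alpha^2)$
bits of communication to approximate the $\ell_\infty$ distance between
their points within a factor $\alpha$ \cite{BJKS04}, so no short sketch
chosen independently of the input can help. The earlier methods for
$\ell_\infty$ and other symmetric norms are of three kinds.

\emph{Sketches.} Deng \emph{et al.} \cite{DSWZ22} estimate distances in a
symmetric norm at a cost of $\tO(\mathrm{mmc}^2)$ each, where
$\mathrm{mmc}$ is the maximum modulus of concentration of the norm
\cite{BBCKY17}. For $\ell_\infty$, this cost is $d$ up to logarithmic
factors.

\emph{Matrix multiplication.} Indyk and Silwal \cite{IS22} approximate all
$\ell_\infty$ distances within $1+\epsilon$ in time about
$n^2d^{\omega-2}$, for $d\le n$. With the recently announced bound
$\omega\le 9/4$ \cite{OAI26}, this is $n^{2.25+o(1)}$ for $d=n$.

\emph{Near neighbor search.} Indyk's data structure for $\ell_\infty$
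\cite{Ind01} has size $\tO(dn^{1+\delta})$ and approximation factor
$O(\frac1\delta\log\log d)$. The same factor appears in the recent fast
decompositions of $\ell_\infty$ \cite{KPP26}. For general symmetric norms,
Andoni \emph{et al.} \cite{ANNRW17} achieve $(\log\log n)^{O(1)}$. These
methods do not look at all pairs of points, but their factors grow with the
input. White and Zhang \cite{WZ26} answer $\ell_\infty$ nearest neighbor
queries within a constant factor in time $O(n^{1.01})$ and space
$O(n^2\log d)$. Those bounds concern a data structure that has already been
built, whereas we have to pay for all preprocessing.

To our knowledge, no constant factor was known to be achievable in almost
additive time in $\ell_\infty$ for general $n,d,\ell$, either for
clustering or for estimating distances.

\subsection{Our contributions}

We show that a constant factor is achievable in almost additive time for
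every symmetric norm. First, we estimate any $m$ given $\ell_\infty$
distances within $O(\frac1\delta\log\frac1\delta)$ in time
$\tO(n^\delta(nd+m))$ (Theorem~\ref{thm:inf}). The algorithm is
combinatorial, and the factor depends on neither $n$ nor $d$. Next, we
extend this to all symmetric norms at once (Theorem~\ref{thm:sym}). We then
refine the estimates to $1+\epsilon$ at a cost governed by a parameter
$\Lambda$, which measures the largest block copy of $\ell_\infty$ in the
norm (Theorem~\ref{thm:fine}). These results yield our clustering algorithms
(Theorem~\ref{thm:cluster}). Finally, simple reductions show that a
conservative guarantee below $4$ in $\ell_\infty$, or the removal of the
dependence on $\Lambda$ from the estimates, would require new algorithms for
Boolean inner products (Theorem~\ref{thm:limits}). Table~\ref{tab} compares
the bounds.

\subsection{Techniques}

Indyk \cite{Ind01} cuts a point set along one coordinate and copies the
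points near the cut to both sides. If no cheap cut exists, then the fraction
of points at distance $j$ from the median of the coordinate decreases doubly
exponentially in $j$. His factor $\frac1\delta\log\log d$ is the number of
steps needed to get from the fraction $1/2$ to a polynomially small one.

Our new step lets this decrease start from a fraction $1/K$, where
$K=n^{\Theta(\delta)}$. We probe every given pair in about $K^2$ random
coordinates and grow balls in the \emph{graph} of the pairs that look close.
Such a ball may have a huge $\ell_\infty$ diameter. However, in all but a
$1/K$ fraction of the coordinates, all but a $1/K$ fraction of its points are
near its center. In these coordinates, $O(\frac1\delta\log\frac1\delta)$
steps suffice to find a cheap cut. The remaining coordinates form an
instance of $K$ times smaller dimension.

The other ingredients are known. Ball growing is due to Awerbuch
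\cite{Awe85}, and our stopping rule is of the kind used by Seymour
\cite{Sey95} and Indyk \cite{Ind01}. Recovering a symmetric norm from
subsampled coordinates goes back to \cite{IW05,BBCKY17}. Improving a crude
estimate by recentering at a nearby point is used for $\ell_p$ in
\cite{BG19,KPS25}. Our clustering procedure is a blockwise version of the
threshold method of Hochbaum and Shmoys \cite{HS86}.

\subsection{Paper organization}

Section 2 fixes the notation and the model. Section 3 treats $\ell_\infty$
distances, and Section 4 treats general symmetric norms. Section 5 derives
the clustering algorithms. Section 6 gives the reductions, and Section 7
contains final remarks.

\begin{table}[t]
\centering\scriptsize
\begin{tabular}{||c|c|c|c|c||}\hline\hline
problem & norm & approx. & time complexity & reference\\ \hline\hline
$\ell$-center/min-diam. & any & $2$ & $O(nd\ell)$ & \cite{Gon85}\\ \hline
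as above & Euclid., Ham. & $2+\epsilon$ & $\tO(n(d+\ell))$ &
 \cite{KLP25}\\ \hline
as above & symmetric & $O(\frac1\delta\log\frac1\delta)$ &
 $\tO(n(d+\ell)\min\{d,\ell\}^\delta)$ & Thm.~\ref{thm:cluster}\\ \hline
as above & symm., $\Lambda=O(1)$ & $2+\epsilon$ & $\tO(n(d+\ell))$ &
 Thm.~\ref{thm:cluster}\\ \hline\hline
all distances & $\ell_\infty$, $d\le n$ & $1+\epsilon$ &
 $\tO(n^2d^{\omega-2+o(1)})$ & \cite{IS22}\\ \hline
all distances & symmetric & $1+\epsilon$ & $\tO(nd+n^2\mathrm{mmc}^2)$ &
 \cite{DSWZ22}\\ \hline
any $m$ distances & symmetric & $O(\frac1\delta\log\frac1\delta)$ &
 $\tO(n^\delta(nd+m))$ & Thm.~\ref{thm:sym}\\ \hline
any $m$ distances & symm., $\Lambda=O(1)$ & $1+\epsilon$ & $\tO(nd+m)$ &
 Thm.~\ref{thm:fine}\\ \hline\hline
\end{tabular}
\medskip
\caption{Earlier and new bounds for fixed $\epsilon$ and $\delta$. The new
bounds hold with high probability in the model of Section 2.}
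\label{tab}
\end{table}

\section{Preliminaries}

We write $[r]=\{1,\dots,r\}$, and $\log$ is the binary logarithm. The input
$P$ consists of $n\ge2$ points of $\mathbb{R}^d$, which may coincide. Their
coordinates are integers of absolute value at most $\Delta$. An arithmetic
operation or an access to a coordinate takes unit time.

Let $N=\max\{4,nd\Delta\}$. The notation $\tO(\ )$ hides factors polynomial
in $\log N$. An event holds \emph{with high probability} (w.h.p.) if its
probability is at least $1-N^{-\gamma}$, where the constant $\gamma$ can be
chosen freely. When a subroutine is applied to a part of the input, $N$
still refers to the whole input. Throughout,
$1/\log N\le\delta\le\frac12$ and $N^{-O(1)}\le\epsilon\le\frac12$.

A norm on $\mathbb{R}^d$ is \emph{symmetric} if it is invariant under
permutations and sign changes of the coordinates. We normalize it by
$\|(1,0,\dots,0)\|=1$, so all nonzero distances in $P$ lie in
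$[1,2d\Delta]$. We assume that the norm of a vector given as a list of $r$
values with their multiplicities can be evaluated in $\tO(r)$ time. This is
immediate for the $\ell_p$ and top-$k$ norms. Section 7 explains how a
precomputed table replaces the assumption in the constant-factor results.

An \emph{$\alpha$-estimate} for a pair $uv$ of points is a number $W(uv)$
such that $\|u-v\|\le W(uv)\le\alpha\|u-v\|$. For $x\in\mathbb{R}^d$, the
vector $x^*$ lists the numbers $|x_i|$ in nonincreasing order. We use two
standard facts.

\begin{fact}\label{fact:mono}
If $x^*\le y^*$ coordinatewise, then $\|x\|\le\|y\|$ for every symmetric
norm.
\end{fact}

\begin{fact}[Hoeffding \cite{Hoe63}]\label{fact:hoe}
The mean of $q$ independent random variables with values in $[0,1]$ differs
from its expectation by more than $\beta$ with probability at most
$2e^{-2q\beta^2}$.
\end{fact}

\section{Approximate $\ell_\infty$ distances in almost additive time}

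Let $E$ be a set of $m$ pairs of points of $P$. We use the parameters
\[
t=\lceil 4/\delta\rceil,\qquad K=n^{2/t},\qquad R=\lceil t\log(t+1)\rceil .
\]
Thus $K>1$, $K^t=n^2$, $K^2\le n^\delta$ and
$R=O(\frac1\delta\log\frac1\delta)$. Both $t$ and $R$ are $\tO(1)$.

The following stopping rule will be applied both to balls in a graph and to
level sets of a coordinate.

\begin{lemma}\label{lem:grow}
Let $S_0\subseteq S_1\subseteq\dots\subseteq S_R$ be nonempty sets, and let
$K|S_R|\le M\le K^{t+1}$. Then there is $j\in\{0,\dots,R-1\}$ such that
\begin{equation}\label{eq:stop}
|S_{j+1}|^{1+1/t}\le M^{1/t}\,|S_j| .
\end{equation}
\end{lemma}
\begin{proof}
The numbers $a_j=\log_K(M/|S_j|)$ lie in $[1,t+1]$. Inequality
(\ref{eq:stop}) is equivalent to $a_j\le(1+1/t)a_{j+1}$. If it fails for all
$j$, then
\[
t+1\ge a_0>(1+1/t)^Ra_R\ge 2^{R/t}\ge t+1,
\]
a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:cover}
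Given a graph $(V,F)$ with $|V|\le n$, one can compute in $O(|V|+|F|)$ time
a list of triples $(B,F_B,c)$, where $c\in B\subseteq V$, such that
\begin{enumerate}
\item the sets $F_B$ partition $F$, and the edges of $F_B$ have both ends in
$B$;
\item every vertex of $B$ is joined to $c$ by a path of at most $R$ edges of
$F$;
\item $\sum_B|B|^{1+1/t}\le K^{1/t}|V|^{1+1/t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $M=K|V|$. While the graph has a vertex $c$, let $S_j$ be the set of
vertices within $j$ edges of $c$ in the current graph. Take the first $j$
that satisfies (\ref{eq:stop}); by Lemma~\ref{lem:grow}, $j<R$. Output the
triple with $B=S_{j+1}$ and with $F_B$ consisting of the current edges that
have an end in $S_j$. Then delete $S_j$ and $F_B$.

The first two properties are immediate. The deleted sets $S_j$ partition
$V$, so summing (\ref{eq:stop}) gives the third. Breadth-first search finds
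$S_{j+1}$ by scanning only the edges of $F_B$, which gives the time bound.
\qed
\end{proof}

Fix a threshold $s>0$. A coordinate $i$ is a \emph{witness} for a pair $uv$
if $|u_i-v_i|>s$. The procedure below finds a witness for every pair whose
distance exceeds $4Rs$. In Lemmata \ref{lem:depth}--\ref{lem:time} we assume
$d\le n$ and consider the initial call $MARK(P,E,[d])$, which has depth $0$.

\procbox{%
{\bf procedure} $MARK(V,F,I)$\par
{\em Input}: A set $V\subseteq P$, a set $F$ of pairs of points of $V$, and a
set $I\subseteq[d]$.\par
{\em Output}: Some pairs of $F$, each marked with a witness.
\begin{enumerate}
\item If $F$ or $I$ is empty, return.
\item For every pair in $F$, draw $q=\Theta(RK^2\log N)$ coordinates from $I$
independently and uniformly. If one of them is a witness, mark the pair with
it and delete the pair from $F$.
\item Apply Lemma~\ref{lem:cover} to $(V,F)$. For every triple $(B,F_B,c)$ do
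the following.
\begin{enumerate}
\item Let $H$ be the set of those $i\in I$ for which more than $|B|/K$ points
$v\in B$ satisfy $|v_i-c_i|>Rs$. If $|H|>|I|/K$, abort the whole computation.
Set $U=B$.
\item For each $i\in I\setminus H$ in turn, let
\[
S_j=\{v\in U:\ |v_i-c_i|>(2R-j)s\},\qquad j=0,\dots,R .
\]
If $S_0\ne\emptyset$, then:
\begin{enumerate}
\item Choose $j<R$ that satisfies (\ref{eq:stop}) with $M=|B|$. Let $F'$ be
the set of pairs in $F_B$ with an end in $S_j$.
\item Mark with $i$ the pairs of $F'$ that have an end outside $S_{j+1}$. Let
$F''$ be the set of the other pairs of $F'$.
\item Call $MARK(S_{j+1},F'',I)$.
\item Delete $S_j$ from $U$ and $F'$ from $F_B$.
\end{enumerate}
\item Call $MARK(U,F_B,H)$.
\end{enumerate}
\end{enumerate}}

In Step 3(b) we have $|S_R|\le|B|/K$, because $i\notin H$. Hence the index
$j$ exists by Lemma~\ref{lem:grow}. Note also that the pairs remaining in
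$F_B$ always have both ends in $U$. Call an invocation of $MARK$
\emph{nontrivial} if it gets past Step 1. Unless the computation aborts, a
nontrivial call either marks a given pair of $F$ or passes it to exactly one
recursive call.

\begin{lemma}\label{lem:depth}
Every nontrivial call has depth less than $t$. W.h.p., the computation does
not abort.
\end{lemma}
\begin{proof}
A call made in Step 3(b) has at most $|B|/K\le|V|/K$ points. A call made in
Step 3(c) has at most $|I|/K$ coordinates. Hence the product $|V||I|$ drops
by a factor of at least $K$ at every level. Initially it is $nd\le K^t$, and
in a nontrivial call it is at least $2$. This proves the first claim.

A pair with more than $|I|/(RK^2)$ witnesses in $I$ survives Step 2 with
probability at most $e^{-q/(RK^2)}$. Every pair occurs in at most $t$
nontrivial calls. So w.h.p., in all calls, every pair that survives Step 2
has at most $|I|/(RK^2)$ witnesses in $I$.

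Assume this, and consider a triple $(B,F_B,c)$ and a point $v\in B$. Fix a
path of at most $R$ surviving pairs from $c$ to $v$. Every $i\in I$ with
$|v_i-c_i|>Rs$ is a witness for a pair on this path, so there are at most
$|I|/K^2$ such $i$. Summing over $v\in B$ gives
$|H|\cdot|B|/K\le|B|\cdot|I|/K^2$, that is, $|H|\le|I|/K$. \qed
\end{proof}

\begin{lemma}\label{lem:correct}
Every mark is a witness. If the computation does not abort, then every
unmarked pair $uv\in E$ satisfies $\|u-v\|_\infty\le4Rs$.
\end{lemma}
\begin{proof}
The marks of Step 2 are witnesses by definition. A pair marked in Step 3(b)
has ends $u\in S_j$ and $v\in U\setminus S_{j+1}$. Therefore
\[
|u_i-v_i|\ge|u_i-c_i|-|v_i-c_i|>(2R-j)s-(2R-j-1)s=s .
\]

An unmarked pair $uv$ is passed along a chain of calls, which is finite by
Lemma~\ref{lem:depth}. The last call has $F\ne\emptyset$, so it has
$I=\emptyset$. Hence every coordinate $i$ is dropped somewhere along the
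chain. This can only happen in Step 3(c), with $i\in I\setminus H$ and
$u,v\in U$. When $i$ was processed in Step 3(b), all points of $S_0$ were
deleted from $U$. Thus $|u_i-c_i|\le2Rs$ and $|v_i-c_i|\le2Rs$, which gives
$|u_i-v_i|\le4Rs$. \qed
\end{proof}

\begin{lemma}\label{lem:time}
$MARK(P,E,[d])$ runs in time $\tO(n^\delta(nd+m))$.
\end{lemma}
\begin{proof}
Define the \emph{weight} of a call as $|V|^{1+1/t}|I|$. Consider one triple
$(B,F_B,c)$. The sets $S_j$ deleted in Step 3(b) and the final set $U$
partition $B$. By (\ref{eq:stop}), the calls made for this triple have total
weight at most
\[
\Bigl(\sum|S_{j+1}|^{1+1/t}+|U|^{1+1/t}\Bigr)|I|
\le|B|^{1/t}\Bigl(\sum|S_j|+|U|\Bigr)|I|=|B|^{1+1/t}|I| ,
\]
where the sums range over the deletions. By Lemma~\ref{lem:cover}, the sum of
the right-hand sides over all triples of a call is at most $K^{1/t}$ times
the weight of that call. It follows by induction that, for $h<t$, the sum of
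$|B|^{1+1/t}|I|$ over all triples of all calls of depth $h$ is at most
\[
K^{(h+1)/t}\,n^{1+1/t}d\le K^2nd .
\]

Apart from its nontrivial recursive calls, a nontrivial call spends $\tO(q)$
time on each pair and $\tO(R|B||I|)$ time on each triple. The calls of one
depth have disjoint sets of pairs. The total time is therefore
$\tO(t(RK^2nd+qm))=\tO(n^\delta(nd+m))$. \qed
\end{proof}

\begin{theorem}\label{thm:inf}
Let $P$ be a set of $n$ points in $\mathbb{R}^d$ and $E$ a set of $m$ pairs
of these points. In time $\tO(n^\delta(nd+m))$ one can find, w.h.p., for
every pair $uv\in E$ a coordinate $i$ such that
\[
|u_i-v_i|\ge\frac{\|u-v\|_\infty}{8R},
\qquad\text{where } R=O\Bigl(\frac1\delta\log\frac1\delta\Bigr).
\]
If the algorithm fails, it reports the failure.
\end{theorem}
\begin{proof}
Suppose first that $d\le n$. Run $MARK(P,E,[d])$ for each of the $O(\log N)$
integer powers of two $s\in[1/(8R),\Delta]$. For each pair, return the mark
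$i$ with the largest $|u_i-v_i|$, or any coordinate if there is no mark. If
$D=\|u-v\|_\infty>0$, then $1\le D\le2\Delta$, so one of the thresholds
satisfies $D/(8R)\le s<D/(4R)$. By Lemma~\ref{lem:correct}, the run for this
$s$ marks $uv$ with a coordinate where the difference exceeds $s$. Lemmata
\ref{lem:depth} and \ref{lem:time} give the probability and the time.

If $d>n$, split the coordinates into $\lceil d/n\rceil$ blocks of size at
most $n$, treat each block separately, and keep the best coordinate for each
pair. As $m\le n^2$, this takes time
$\tO(\frac dn\cdot n^{2+\delta})=\tO(n^{1+\delta}d)$. \qed
\end{proof}

\section{Approximate distances in symmetric norms}

\subsection{A constant factor for every symmetric norm}

We keep the parameters of Section 3. The following algorithm uses the norm
only in its last step, so one run serves all symmetric norms.

\begin{theorem}\label{thm:sym}
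For every symmetric norm, $64R$-estimates for any $m$ given pairs among $n$
points in $\mathbb{R}^d$ can be computed w.h.p.\ in time
$\tO(n^\delta(nd+m))$.
\end{theorem}
\begin{proof}
For each $k\in\{1,2,4,\dots\}$ with $k\le d$, repeat the following experiment
$\Theta(\log N)$ times. Keep every coordinate independently with probability
$1/k$, and apply Theorem~\ref{thm:inf} to the kept coordinates. For each pair,
record the difference in the returned coordinate, or $0$ if no coordinate was
kept. W.h.p., none of these applications fails.

Fix a pair $uv$, let $z=(u-v)^*$, and let $\mu_k$ be the median of the values
recorded for $uv$ and $k$. With probability $1-(1-1/k)^k>0.6$, one of the $k$
largest coordinates of $|u-v|$ is kept. The recorded value is then at least
$z_k/(8R)$. With probability at least $3/4$, none of the $\lceil k/4\rceil-1$
largest coordinates is kept. The recorded value is then at most
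$z_{\lceil k/4\rceil}$. By Fact~\ref{fact:hoe}, w.h.p.\ for all pairs and all
$k$,
\[
z_k/(8R)\le\mu_k\le z_{\lceil k/4\rceil}.
\]

Define $w\in\mathbb{R}^d$ by $w_i=\mu_k$ for $k\le i<2k$. Then
$z_i/(8R)\le w_i\le z_{\lceil i/8\rceil}$ for all $i\in[d]$. Split the vector
$(z_{\lceil i/8\rceil})_{i\in[d]}$ into eight vectors according to
$i\bmod 8$. By Fact~\ref{fact:mono}, each of them has norm at most $\|z\|$,
and hence $\|z\|/(8R)\le\|w\|\le8\|z\|$. So $8R\|w\|$ is a $64R$-estimate.
The vector $w$ is given by $O(\log N)$ values with multiplicities, so its norm
is evaluated in $\tO(1)$ time. \qed
\end{proof}

\subsection{The factor $1+\epsilon$}

If $x$ has at most $d/k$ nonzero coordinates, let $x^{(k)}$ denote a sum of
$k$ permuted copies of $x$ with disjoint supports. Let $\Lambda$ be the least
positive integer such that
\begin{equation}\label{eq:lambda}
\|x^{(\Lambda)}\|\ge2\|x\|\quad
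\text{for all $x$ with at most $d/\Lambda$ nonzero coordinates.}
\end{equation}
Then $2\le\Lambda\le d+1$, and the upper bound is attained by $\ell_\infty$.
For the Orlicz norm of a function with $\varphi(2a)\le C\varphi(a)$ for all
$a$, we have $\Lambda\le\lceil C\rceil$; this includes $\ell_p$, with
$C=2^p$. For the top-$k$ norm, $\Lambda\le\lceil2d/k\rceil$. The algorithm
below is given $\Lambda$. An upper bound can be used instead, since
(\ref{eq:lambda}) remains true for larger values.

\begin{theorem}\label{thm:fine}
For every symmetric norm, $(1+\epsilon)$-estimates for any $m$ given pairs
among $n$ points in $\mathbb{R}^d$ can be computed w.h.p.\ in time
\[
\tO\bigl(n^\delta(nd+m)+m\,(\epsilon\delta)^{-O(\log\Lambda)}\bigr).
\]
If $\Lambda=O(1)$, then $\delta=1/\log N$ gives time
$\tO(nd+m/\epsilon^{O(1)})$.
\end{theorem}
\begin{proof}
Put $\alpha=64R$, $\eta=\epsilon/4$, $h=\lceil\log(8\alpha R/\eta)\rceil$ and
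$L=\Lambda^h=(\epsilon\delta)^{-O(\log\Lambda)}$.

\emph{Reference points.} Compute $\alpha$-estimates $W$ by
Theorem~\ref{thm:sym}. Pairs with $W=0$ need no further work. Group the other
pairs by $\lfloor\log W\rfloor$, and apply Lemma~\ref{lem:cover} to each of
the $O(\log N)$ resulting graphs on $P$. For every triple $(B,F_B,c)$ and
every $v\in B$, sort the coordinates by decreasing $|v_i-c_i|$. Since
$\sum|B|\le n^{1+\delta}$ in each group, the sorting takes
$\tO(n^{1+\delta}d)$ time.

Fix $uv\in F_B$ and let $D=\|u-v\|$. Every pair in the same group has
distance at most $2W(uv)\le2\alpha D$. So both $u$ and $v$ are within
$2\alpha RD$ of $c$. Define vectors $z$ and $g$ by $z_i=|u_i-v_i|$ and
$g_i=2\max\{|u_i-c_i|,|v_i-c_i|\}$. Then $z\le g$ and $\|g\|\le8\alpha RD$.

\emph{Counting large coordinates.} Let $\#_s(x)=|\{i:x_i\ge s\}|$, and let
$G$ be the set of the powers of $1+\eta$ in $[1,2\Delta]$. For $s\in G$, the
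set $\{i:g_i\ge s\}$ is the union of a prefix of the sorted list of $u$ and a
prefix of that of $v$. We locate both by binary search. Their concatenation
has length $Q\le2\#_s(g)$. Exactly $\#_s(z)$ of its positions hold the first
occurrence of a coordinate $i$ with $z_i\ge s$, and a position can be tested
for this property in constant time.

By Fact~\ref{fact:hoe}, $O(L^2\log N)$ random positions w.h.p.\ give an
estimate of $\#_s(z)$ with additive error at most $Q/(4L)$. (If $Q=0$, the
estimate is $0$.) Subtract $Q/(4L)$ and round up. The resulting integer
$\nu_s$ satisfies
\begin{equation}\label{eq:count}
\#_s(z)-\lfloor\#_s(g)/L\rfloor\le\nu_s\le\#_s(z).
\end{equation}
For $i\in[d]$, let $w_i$ be the largest $s\in G$ with $\nu_s\ge i$, or $0$ if
there is none. Then $\#_s(w)\ge\nu_s$ for all $s\in G$. Moreover $w\le z^*$
by (\ref{eq:count}), so $\|w\|\le D$.

\emph{The error.} Let $y=(g^*_L,g^*_{2L},g^*_{3L},\dots)$, padded with zeros
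to length $d$. It has at most $d/L$ nonzero coordinates, and
$(y^{(L)})^*\le g^*$. Applying (\ref{eq:lambda}) $h$ times gives
\[
\|y\|\le2^{-h}\|y^{(L)}\|\le2^{-h}\|g\|\le\eta D .
\]
Let $z'$ arise from $z$ by rounding the nonzero entries down to $G$. Since
$\#_s(y)=\lfloor\#_s(g)/L\rfloor$, inequality (\ref{eq:count}) yields
$\#_s(z')\le\#_s(w)+\#_s(y)$ for all $s\in G$. Hence, for every $j$, the
$j$-th largest entry of $z'$ is at most the $j$-th largest entry of the
concatenation of $w$ and $y$. Split $z'$ into two vectors according to whether
this matching entry belongs to $w$ or to $y$. By Fact~\ref{fact:mono},
\[
D/(1+\eta)\le\|z'\|\le\|w\|+\|y\|\le\|w\|+\eta D .
\]
Thus $(1-2\eta)D\le\|w\|\le D$, and $\|w\|/(1-2\eta)$ is a
$(1+\epsilon)$-estimate. The vector $w$ is stored as $O(|G|)=\tO(1/\epsilon)$
values with multiplicities, so the time per pair is $\tO(L^2/\epsilon)$. \qed
\end{proof}

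\section{Fast approximate $\ell$-center clustering}

Gonzalez' algorithm decides which distances it needs one center at a time,
whereas our estimates must be requested in batches. We therefore use a
threshold algorithm that processes the points in blocks. Let $\ell<n$ and
$b=\min\{d,\ell\}$.

\procbox{%
{\bf procedure} $BLOCKCENTER(\ell,P,\tau,EST)$\par
{\em Input}: The integer $\ell$, the set $P$, a real $\tau\ge0$, and a
subroutine $EST$ that computes $\alpha$-estimates $W$ for all pairs among at
most $2b$ points.\par
{\em Output}: A set $T\subseteq P$ of at most $\ell$ centers with an
assignment of $P$ to $T$, or NO.
\begin{enumerate}
\item Set $T=\emptyset$ and split $P$ into $\lceil n/b\rceil$ blocks of at
most $b$ points.
\item For each block $X$ in turn:
\begin{enumerate}
\item Split $T$ into at most $\lceil\ell/b\rceil$ parts of at most $b$ points.
Run $EST$ on $X$ and on the union of $X$ with each part.
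\item For each $v\in X$ in turn, assign $v$ to a center $c\in T$ with
$W(vc)\le\alpha\tau$ if there is one. Otherwise add $v$ to $T$ and assign it
to itself. As soon as $|T|>\ell$, return NO.
\end{enumerate}
\item Return $T$ and the assignment.
\end{enumerate}}

Let $r^*$ and $D^*$ be the optimal radius and the optimal diameter for $\ell$
clusters. By the triangle inequality, $D^*\le2r^*$.

\begin{lemma}\label{lem:block}
$BLOCKCENTER$ makes $O(n\ell/b^2)$ calls of $EST$ and takes $O(n\ell)$
additional time. Suppose that all estimates are correct. If it returns NO,
then $D^*>\tau$. Otherwise every point is within $\alpha\tau$ of its center.
\end{lemma}
\begin{proof}
The bounds on the work and the last claim follow from the description. A
point $v$ enters $T$ only if $\alpha\|v-c\|\ge W(vc)>\alpha\tau$ for all
earlier centers $c$. So the answer NO exhibits $\ell+1$ points with pairwise
distances above $\tau$. In any $\ell$-clustering, two of them share a cluster.
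\qed
\end{proof}

\begin{theorem}\label{thm:cluster}
Let $P$ be a set of $n$ points in $\mathbb{R}^d$ with a symmetric norm. There
are conservative randomized algorithms that w.h.p.\ approximate both the
$\ell$-center clustering and the minimum-diameter $\ell$-clustering problems
for $P$
\begin{enumerate}
\item within $O(\frac1\delta\log\frac1\delta)$ in time
$\tO(n(d+\ell)\min\{d,\ell\}^\delta)$;
\item within $2+\epsilon$ in time
$\tO(n(d+\ell)\min\{d,\ell\}^\delta+n\ell(\epsilon\delta)^{-O(\log\Lambda)})$.
\end{enumerate}
In particular, if $\Lambda=O(1)$, the guarantee $2+\epsilon$ is achieved in
time $\tO(nd+n\ell/\epsilon^{O(1)})$.
\end{theorem}
\begin{proof}
Let $\beta=1$ in the first part and $\beta=\epsilon/8$ in the second. Every
call of $EST$ uses fresh random bits, so w.h.p.\ all estimates are correct.

Run $BLOCKCENTER$ with $\tau=0$. If it succeeds, its output is optimal.
Otherwise $D^*\ge1$. In that case consider the thresholds
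$\tau_j=(1+\beta)^j$, from $j=0$ up to the first one that is at least
$2d\Delta$. The last threshold succeeds by Lemma~\ref{lem:block}. If $\tau_0$
fails, perform a binary search that keeps a failed lower index and a
successful upper index. In either case we get a successful run for some
$\tau_j$ such that $j=0$ or a run for $\tau_{j-1}$ failed. Hence
$\tau_j\le(1+\beta)D^*$. The clusters of the successful run have radius at
most $\alpha\tau_j\le2\alpha(1+\beta)r^*$ and diameter at most
$2\alpha\tau_j\le2\alpha(1+\beta)D^*$.

For the first part, take $EST$ from Theorem~\ref{thm:sym}, so that
$\alpha=64R$. Since $b\le d$, one call takes $\tO(b^{1+\delta}d)$ time. There
are $\tO(1)$ runs, so the total time is $\tO(nd\ell\,b^{\delta-1})$. This is
the claimed bound, because $d\ell/b=\max\{d,\ell\}$.

For the second part, take $EST$ from Theorem~\ref{thm:fine} with
$\alpha=1+\epsilon/8$. Then $2\alpha(1+\beta)\le2+\epsilon$, and each call
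takes $\tO(b^2(\epsilon\delta)^{-O(\log\Lambda)})$ additional time. The last
claim follows with $\delta=1/\log N$. \qed
\end{proof}

\section{Limits on the approximation guarantees}

The following reductions are based on the embedding of set disjointness into
$\ell_\infty$ used by Indyk \cite{Ind01}.

\begin{theorem}\label{thm:limits}
Let $X,Y\subseteq\{0,1\}^k$ be sets of $n$ vectors each. In each case below,
one can construct in $O(nd)$ time a set of $2n$ integer points in
$\mathbb{R}^d$, one for each vector, with the stated property.
\begin{enumerate}
\item In $\ell_\infty$ with $d=k$, an $\alpha$-estimate with $\alpha<3$ for a
pair from $X\times Y$ decides whether the two vectors are orthogonal.
\item In $\ell_\infty$ with $d=k$, a conservative solution to the
$(2n-1)$-center clustering problem with ratio below $4$ decides, in $O(nd)$
further time, whether $X\times Y$ contains an orthogonal pair.
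\item In any symmetric norm with $k=\Lambda-1$, a $1.4$-estimate for a pair
from $X\times Y$ decides whether the two vectors are orthogonal. Here the
construction uses one fixed vector that depends on the norm.
\end{enumerate}
\end{theorem}
\begin{proof}
In the vectors of $X$, replace $1$ by $0$ and $0$ by $2$. In those of $Y$,
replace $1$ by $3$ and $0$ by $1$. The images of an orthogonal pair differ by
exactly $1$ in every coordinate. The images of any other pair from
$X\times Y$ differ by $3$ in some coordinate. This proves the first part.

Two images from the same side are at distance $2$. If there is an orthogonal
pair, the optimal radius for $2n-1$ centers is at most $1/2$, so the given
solution has radius below $2$. If there is none, every conservative solution
has radius at least $2$. The distances from one input point that is not a
center distinguish the two cases. This proves the second part.

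By the minimality of $\Lambda$, there is a vector $x\ge0$ with at most $d/k$
nonzero coordinates and $\|x^{(k)}\|<2\|x\|$. Scale it so that its largest
entry is $10d$, and round its entries up to get an integer vector $y$. Then
$\|y^{(k)}\|\le2\|x\|+d\le2.1\|y\|$. Let $y^1,\dots,y^k$ be copies of $y$
with disjoint supports, and map each of the above images $a$ to
$\sum_ja_jy^j$. An orthogonal pair now has distance at most $2.1\|y\|$, and
any other pair from $X\times Y$ has distance at least $3\|y\|$. Since
$1.4\cdot2.1<3$, the third part follows. \qed
\end{proof}

Thus a factor below $3$ in Theorem~\ref{thm:inf}, for every fixed $\delta$,
would multiply $n\times n$ Boolean matrices in time $n^{2+o(1)}$. A
conservative $(2+\epsilon)$-approximation in additive time in $\ell_\infty$
would solve the orthogonal vectors problem in dimension $n$ in time
$\tO(n^2)$. Neither is known to be possible.

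\section{Final remarks}

If a symmetric norm is available only as a black box, then
Theorem~\ref{thm:sym} and the first part of Theorem~\ref{thm:cluster} still
hold, with a larger absolute constant, after $O(d^2)$ evaluations that do not
depend on the input (compare the nets in \cite{ANNRW17}). Indeed, let $x=x^*$
with $x_1=1$. Replace $x_i$ by $x_k$ whenever $k\le i<2k$ and $k$ is a power
of two. Next, set the entries below $1/d$ to zero. Finally, round the other
entries down to powers of two. Each step changes the norm by a factor of at
most $2$. The result is described by a nonincreasing sequence of
$\lfloor\log d\rfloor+1$ terms with $\lfloor\log d\rfloor+2$ possible values.
There are $O(d^2)$ such sequences, and their norms can be tabulated.

Our factor $O(\frac1\delta\log\frac1\delta)$ grows as the running time
approaches the additive bound, while Theorem~\ref{thm:limits} gives evidence
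only against small constants. We do not know whether one absolute constant can
be achieved for $\ell_\infty$ distances in time $(nd+m)^{1+o(1)}$. We also do
not know whether Step 2 of $MARK$, the only randomized step behind
Theorem~\ref{thm:inf}, can be derandomized.

\end{document}
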